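\documentclass[onecolumn,amssymb,amsmath,pre,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{Phase lag of inhibition and sustained oscillations in a cortical model with distributed response times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the cortical model of Lee, Lopes, Mendes, and Goltsev, excitatory and inhibitory neurons receive statistically identical input, and the ratio of their response times separates a first-order phase transition from the onset of oscillations. We ask what replaces this ratio when each population has an arbitrary distribution of response times, bounded away from zero and infinity. We answer the question for the rate equations of the infinite network. All trajectories converge to steady states, for all connectivities, thresholds, and noise parameters, if and only if inhibition lags behind excitation at no frequency. If there is a lag, we find the exact critical excitatory gain. Below it there are no periodic, chaotic, or paroxysmal-like trajectories. Above it a periodic solution, possibly unstable, exists for suitable parameters. Making inhibition uniformly faster does not always remove the lag. If the inhibitory distribution is the excitatory one sped up by a factor $\alpha>1$, and $R$ bounds the ratio of response times within a population, then some such network has a periodic solution exactly when $R^{1/2}+R^{-1/2}>2+\alpha^{1/2}+\alpha^{-1/2}$. This requires $R>7+4\sqrt3$. For every $\alpha>1$ we construct such a network, with large $R$, in which an attracting limit cycle of large amplitude coexists with stable states of low and high activity.
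\end{abstract}

\maketitle

\section{Introduction}

Since the work of Wilson and Cowan \cite{WC}, network oscillations have been associated with fast excitation followed by slow inhibition. Lee, Lopes, Mendes, and Goltsev \cite{LLMG} found a particularly clear form of this rule in a cortical model of stochastic neurons driven by shot noise (see also \cite{GADM}). In their model the two populations are activated with the same probability. They differ only in the effect of their spikes and in their response rates $\mu_e$ and $\mu_i$. The steady states do not depend on $\alpha=\mu_i/\mu_e$, but the dynamics does. At large $\alpha$, increasing the noise causes a first-order transition with hysteresis. At small $\alpha$, it causes paroxysmal-like spikes and then sustained oscillations.

The response times in Ref.~\cite{LLMG} are estimated from first-spike latencies, quoted there as ranging from 6 to 100 ms. Such a range suggests a question. If each population contains both fast and slow neurons, what does it mean that inhibition is faster than excitation, and does it still prevent oscillations?

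Phase-plane methods, which give exact criteria for a single linear-threshold pair of populations \cite{NPC}, no longer apply, because the phase space has arbitrary dimension. Wilson-Cowan equations with distributed delays have been treated by local stability and bifurcation analysis \cite{KKR}. Local analysis alone cannot answer our question. A feedback loop may oscillate even though all of its linearizations are stable, as the counterexamples to Kalman's conjecture show \cite{LK}. The global results that we know address different situations. The Lyapunov function of Ref.~\cite{Seung} needs symmetry relations between the couplings. The recent theorem of Ref.~\cite{RBBC} allows arbitrary time constants, but its hypothesis forces a unique steady state and so excludes a first-order transition. Frequency criteria for monotone feedback \cite{ZF}, and recent work on relay oscillators built from two banks of first-order filters \cite{DBK}, concern a nonlinear function of a single linear combination of the variables. The activation probability in the cortical model is not of that form, since the activities set the variance of the input as well as its mean.

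Here we answer the question for the rate equations, with arbitrary distributions of rates on a compact interval of positive numbers. First, we define a number $\kappa\ge0$ that depends only on the two distributions and vanishes exactly when inhibition never lags behind excitation. We prove that every trajectory converges if the largest excitatory gain is less than $1/\kappa$ (Theorem~\ref{T1}). The main tool is a theorem of Loewner on winding numbers of plane curves \cite{Loewner,AT}. Second, we show that the constant $1/\kappa$ is optimal for every pair of distributions (Theorem~\ref{T2}). We also determine when the model can have a single steady state that is unstable (Theorem~\ref{T3}). Third, we find how widely the response times must be spread before faster inhibition ceases to guarantee convergence (Theorem~\ref{T4}). Finally, we show that with a sufficiently wide spread, attracting oscillations occur for any speed advantage of inhibition (Theorem~\ref{T5}). The longer proofs are in the appendices.

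\section{Model}

We use the network and the switching rules of Ref.~\cite{LLMG}, with the values $q=J_e=1$ and $J_i=-3$ chosen there for the noise amplitude and the synaptic efficacies. Let $\rho_e$ and $\rho_i$ be the active fractions of the two populations. In one integration time a neuron receives $k$ excitatory spikes, $l$ inhibitory spikes, and $\xi$ spikes of shot noise. These numbers are independent. The first two are Poisson variables with means $c_e\rho_e$ and $c_i\rho_i$, where $c_a=g_a\tilde c$ in the notation of Ref.~\cite{LLMG}. The third has the distribution $G(\xi)=G_0\exp[-(\xi-\av n)^2/2\sigma^2]$, $\xi=0,1,\dots$. The input reaches the threshold $\Omega$ with probability
\begin{equation}
\Psi(\rho_e,\rho_i)=\Pr(\xi+k-3l\ge\Omega).
\label{Psi}
\end{equation}
We call Eq.~(\ref{Psi}), with any $c_e,c_i,\sigma>0$, $\av n\ge0$, and integer $\Omega\ge1$, a \emph{cortical response function}.

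The only change that we make is to give each neuron its own rate $\mu$, independently of its connections. In population $a=e,i$ the rates have a probability distribution $\nu_a$ on an interval $[\mu_-,\mu_+]$ with $0<\mu_-\le\mu_+<\infty$. The distributions may be discrete or continuous. We write $\av{\cdot}_a$ for the average over $\nu_a$.

\subsection{Rate equations}

Let $x_a(\mu,t)$ be the active fraction among the neurons of type $a$ and rate $\mu$. The input to a neuron depends neither on its type nor on its rate. The rate equations of Ref.~\cite{LLMG}, at zero external fields, therefore become
\begin{equation}
\dot x_a(\mu,t)=\mu\,[u(t)-x_a(\mu,t)],\qquad
u=\Psi(\rho_e,\rho_i),\qquad \rho_a=\av{x_a}_a .
\label{rate}
\end{equation}
All of our results concern these deterministic equations. The state $x=(x_e,x_i)$ is a pair of measurable functions of $\mu$ with values in $[0,1]$, and $\|\cdot\|$ is the supremum norm. Solutions exist for all $t\ge0$, are unique, and stay in $[0,1]$. The original model is the case in which $\nu_e$ and $\nu_i$ are concentrated at $1$ and $\alpha$.

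Differentiating the Poisson weights gives
\begin{equation}
\frac{\partial\Psi}{\partial\rho_e}=c_e\Pr(\xi+k-3l=\Omega-1)>0,\qquad
\frac{\partial\Psi}{\partial\rho_i}=-c_i\Pr(\Omega\le\xi+k-3l\le\Omega+2)<0
\end{equation}
on the closed unit square. The \emph{largest excitatory gain} is
\begin{equation}
L=\max_{[0,1]^2}\partial\Psi/\partial\rho_e .
\end{equation}
For a cortical response function, $L\le c_eG_0$.

\subsection{Parameters}

Our examples are built near a limit in which $\Psi$ is Gaussian. Let $\Phi$ be the standard normal distribution function.

\begin{lemma}\label{L1}
Fix $\theta$, and put $c_e=A\sigma$, $c_i=B\sigma/3$, $\av n=\sigma^2$, and $\Omega=\lceil\sigma^2+\theta\sigma\rceil$, where $A,B>0$. As $\sigma\to\infty$,
\begin{equation}
\Psi(\rho_e,\rho_i)\to\Phi(A\rho_e-B\rho_i-\theta),
\label{gauss}
\end{equation}
together with all derivatives of order at most two in $(\rho_e,\rho_i,A,B)$, uniformly for bounded $A$ and $B$.
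\end{lemma}

The proof is in Appendix~\ref{A:gauss}.

\subsection{Steady states and phase lag}

In a steady state all $x_a(\mu)$ equal one number $\rho$, which solves $\rho=\Psi(\rho,\rho)$. The steady states are thus those of the original model, whatever the distributions are. There are finitely many, because $\Psi$ is analytic and $\Psi(0,0)>0$.

Population $a$ filters the signal $u$ with the kernel $K_a(t)=\av{\mu e^{-\mu t}}_a$, whose Laplace transform is $\hat K_a(\lambda)=\av{\mu/(\lambda+\mu)}_a$. For $\omega>0$ define
\begin{equation}
P_a=\Big\langle\frac{\mu^2}{\mu^2+\omega^2}\Big\rangle_a,\qquad
Q_a=\Big\langle\frac{\mu}{\mu^2+\omega^2}\Big\rangle_a,\qquad
S_a=\Big\langle\frac{1}{\mu^2+\omega^2}\Big\rangle_a .
\end{equation}
Then $\hat K_a(i\omega)=P_a-i\omega Q_a$ and $P_a=1-\omega^2S_a$. Both $P_a/Q_a$ and $Q_a/S_a$ are weighted means of $\mu$. The parameter $\alpha$ splits into two functions,
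\begin{equation}
\alpha_1(\omega)=\frac{P_i/Q_i}{P_e/Q_e},\qquad
\alpha_2(\omega)=\frac{Q_i/S_i}{Q_e/S_e}.
\end{equation}
Population $a$ follows a sinusoidal signal with the phase delay $\phi_a=\arctan(\omega Q_a/P_a)$. We say that \emph{inhibition lags} at frequency $\omega$ if $\phi_i>\phi_e$, that is, if $\alpha_1(\omega)<1$. We measure the lag by
\begin{equation}
\chi(\omega)=P_e(\omega)\,[1-\alpha_1(\omega)],\qquad \kappa=\sup_{\omega>0}\chi(\omega).
\label{kappa}
\end{equation}
Since $\chi\to0$ as $\omega\to\infty$, we have $\kappa\ge0$, and $\kappa=0$ exactly when inhibition lags at no frequency. In the original model $\alpha_1=\alpha_2=\alpha$ and $\kappa=\max(1-\alpha,0)$.

At a steady state put $\psi_e=\partial\Psi/\partial\rho_e$ and $\psi_i=-\partial\Psi/\partial\rho_i$. We call $\psi_e-\psi_i=d\Psi(\rho,\rho)/d\rho$ the \emph{slope} of the state. In the half-plane $\mathrm{Re}\,\lambda\ge0$, the spectrum of the linearized equations consists of the zeros of
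\begin{equation}
\Delta(\lambda)=1-\psi_e\hat K_e(\lambda)+\psi_i\hat K_i(\lambda).
\end{equation}
The state is \emph{linearly stable} if there are no such zeros, and \emph{linearly unstable} if there is a zero with $\mathrm{Re}\,\lambda>0$. Separating real and imaginary parts, we find for $\omega>0$ that
\begin{equation}
\Delta(i\omega)=0\quad\Longleftrightarrow\quad
\psi_e\chi(\omega)=1\ \text{ and }\ \psi_iQ_i=\psi_eQ_e .
\label{hopf}
\end{equation}
Substituting $P_a=1-\omega^2S_a$ in the real part shows that at such a zero
\begin{equation}
\psi_e-\psi_i-1=\omega^2\psi_iS_i\,[\alpha_2(\omega)-1].
\label{slope}
\end{equation}

We will use the following observation several times. Let $\Delta_s$ be $\Delta$ with the gains $s\psi_e$ and $s\psi_i$, where $0\le s\le1$. Then $\Delta_0=1$, and $\Delta_s\to1$ at infinity uniformly in $s$. Hence $\Delta_s$ can acquire a zero in the right half-plane only through a zero on the imaginary axis.

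\section{First-order scenario: relaxation to steady states}

By Eq.~(\ref{hopf}), a Hopf bifurcation requires $\kappa L\ge1$. Our main result is that every other kind of persistent time dependence requires it too.

\begin{theorem}\label{T1}
Let $\Psi$ be a cortical response function or, more generally, any $C^1$ map $[0,1]^2\to[0,1]$ with $\partial\Psi/\partial\rho_e>0$ and finitely many steady states. Suppose that $\kappa L<1$. Then:

(i) Every solution of Eqs.~(\ref{rate}) converges in norm to a steady state.

(ii) A steady state is linearly stable if its slope is less than 1, and linearly unstable if its slope is greater than 1.

(iii) If a nonconstant solution tends to a steady state $\rho$ as $t\to-\infty$, then $\rho_i(t)\ne\rho$ for all $t$, and the solution does not tend to $\rho$ as $t\to+\infty$.
\end{theorem}

When there are three steady states $\rho^{(1)}<\rho^{(2)}<\rho^{(3)}$ with slopes different from 1, parts (i) and (ii) give the first-order scenario of Ref.~\cite{LLMG}. The low and high states are stable, and there is no oscillatory attractor. A paroxysmal-like spike follows a heteroclinic orbit that leaves the saddle $\rho^{(2)}$, rises to high activity, and falls to $\rho^{(1)}$. On such an orbit $\rho_i$ would cross the level $\rho^{(2)}$, which part (iii) forbids. In the original model all of these conclusions hold for $\alpha>1-1/L$.

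The idea of the proof is easiest to see for a periodic solution. We compute the signed area $\oint\rho_e\,d\rho_i$ in two ways. Loewner \cite{Loewner} proved that if a signal is passed through a positive mixture of exponential filters, then the input-output curve has nonnegative winding number about every point not on it. This applies to the curve $(u,\rho_i)$. The map $(u,\rho_i)\mapsto(\rho_e,\rho_i)$ preserves orientation and multiplies areas by at least $1/L$. Since no part of the plane is counted with a negative sign,
\begin{equation}
\oint\rho_e\,d\rho_i\ge\frac1L\oint u\,d\rho_i .
\end{equation}
On the other hand, the ratio of these two areas is $\chi(\omega)$ for a harmonic of frequency $\omega$, and every harmonic present contributes positively to $\oint u\,d\rho_i$. Therefore
\begin{equation}
\oint\rho_e\,d\rho_i\le\kappa\oint u\,d\rho_i .
\end{equation}
If $\kappa L<1$, the two inequalities force $u$ to be constant. Appendices~\ref{A:loewner} and \ref{A:conv} give the full proof for arbitrary solutions.

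\section{Sustained network oscillations}

\subsection{Hopf bifurcation and the critical gain}

The constant in Theorem~\ref{T1} cannot be improved for any pair of distributions, even within the family (\ref{Psi}).

\begin{theorem}\label{T2}
If $\kappa>0$ and $L_0>1/\kappa$, then there is a cortical response function with $L<L_0$ for which Eqs.~(\ref{rate}) have a nonconstant periodic solution.
\end{theorem}

The solution is obtained from a Hopf bifurcation in Appendix~\ref{A:hopf}. We make no claim about its stability. Theorems~\ref{T1} and \ref{T2} together answer our question. For given $\nu_e$ and $\nu_i$, all solutions converge for all cortical response functions if and only if
\begin{equation}
\alpha_1(\omega)\ge1\quad\text{for all }\omega>0 .
\label{criterion}
\end{equation}
The limit $\omega\to0$ of this condition is $\av{1/\mu}_i\le\av{1/\mu}_e$, a comparison of mean response times. The limit $\omega\to\infty$ is $\av{\mu^2}_i/\av\mu_i\ge\av{\mu^2}_e/\av\mu_e$, which is sensitive to a small group of very fast excitatory neurons.

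\subsection{Instability of the only steady state}

In regions IIIa and IIIb of the phase diagram of Ref.~\cite{LLMG}, the network has one steady state, and that state is unstable. Whether such a region exists depends on $\alpha_2$ as well.

\begin{theorem}\label{T3}
For given $\nu_e$ and $\nu_i$ the following are equivalent:

(a) Some cortical response function has exactly one steady state, and this state is linearly unstable.

(b) Some cortical response function has a linearly unstable steady state of slope at most 1.

(c) There is a frequency at which both $\alpha_1(\omega)<1$ and $\alpha_2(\omega)<1$.
\end{theorem}

\emph{Proof.} The function $\Psi(\rho,\rho)-\rho$ is positive at 0 and negative at 1, so (a) implies (b).

Assume (b). The unstable zero persists for $s$ slightly below 1. Hence $\Delta_s$ has a zero on the imaginary axis for some $s\in(0,1)$. This zero is not at the origin, because $s(\psi_e-\psi_i)<1$. Equations (\ref{hopf}) and (\ref{slope}), applied to the gains $s\psi_e$ and $s\psi_i$, give (c).

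Assume (c). Equations (\ref{hopf}) and (\ref{slope}) give positive gains with $\psi_e-\psi_i<1$ and $\Delta(i\omega)=0$. The numbers $\hat K_e(i\omega)$ and $\hat K_i(i\omega)$ are linearly independent over the reals. A small change of the gains therefore moves this zero to $\epsilon+i\omega$ with $\epsilon>0$. In Eq.~(\ref{gauss}) choose
\begin{equation}
A=\sqrt{2\pi}\,\psi_e,\qquad B=\sqrt{2\pi}\,\psi_i,\qquad \theta=(A-B)/2 .
\label{AB}
\end{equation}
The limiting function has the steady state $\rho=1/2$ with these gains, and $d\Psi(\rho,\rho)/d\rho\le\max(\psi_e-\psi_i,0)<1$ for all $\rho$. By Lemma~\ref{L1} and Rouch\'e's theorem, the steady state remains unique and unstable at large finite $\sigma$. $\square$

\section{Oscillations with fast inhibition}

\subsection{Critical spread of response times}

We now compare condition (\ref{criterion}) with more familiar meanings of ``faster.'' We call inhibition \emph{stochastically faster} if $\av f_i\ge\av f_e$ for every nondecreasing function $f(\mu)$. Equivalently, each quantile of the inhibitory rates is at least the same quantile of the excitatory rates. In the most direct extension of the original model, $\nu_i$ is the distribution of $\alpha\mu$, with $\mu$ drawn from $\nu_e$. We then say that inhibition is \emph{$\alpha$ times faster}.

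\begin{theorem}\label{T4}
(i) Suppose that $\nu_e$ and $\nu_i$ have densities $n_e$ and $n_i$ with respect to a common measure, and that $n_i(\mu)n_e(\mu')\ge n_i(\mu')n_e(\mu)$ whenever $\mu>\mu'$. Then $\kappa=0$.

(ii) If inhibition is stochastically faster and $\mu_+\le2\mu_-$, then $\kappa=0$. Every interval with $\mu_+>2\mu_-$ supports a pair of distributions with stochastically faster inhibition and $\kappa>0$.

(iii) Let inhibition be $\alpha$ times faster, with $\alpha>1$. There is a distribution $\nu_e$ on $[1,R]$ with $\kappa>0$ if and only if
\begin{equation}
\sqrt R+\frac1{\sqrt R}>2+\sqrt\alpha+\frac1{\sqrt\alpha}.
\label{spread}
\end{equation}
When Eq.~(\ref{spread}) holds, one may give the rate 1 to a fraction $\sqrt R/(1+\sqrt R)$ of the excitatory neurons and the rate $R$ to the rest. Inhibition then lags at $\omega=\sqrt{\alpha R}$.
\end{theorem}

The proof is in Appendix~\ref{A:spread}. The condition in part (i) says that the proportion of inhibitory neurons does not decrease with the rate. It holds, in particular, if no excitatory neuron is faster than any inhibitory one.

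Equation (\ref{spread}) has a solution $\alpha>1$ exactly when
\begin{equation}
R>7+4\sqrt3\approx13.93 .
\end{equation}
Up to this spread, the rule that $\alpha\ge1$ forbids oscillations holds for every shape of the distribution. The ratio $100/6$ of the extreme latencies quoted in Ref.~\cite{LLMG} is somewhat larger, and it allows a lag for all $1<\alpha<3.09$. So close to the critical spread the effect is weak. For $R=100/6$ and $\alpha=3/2$, the example in part (iii) has $\alpha_1(5)\approx0.974$, which corresponds to a gain $1/\chi(5)\approx180$.

\subsection{An attracting limit cycle}

If inhibition is stochastically faster, then $P_i\ge P_e$. At a zero of $\Delta(i\omega)$ with $\omega>0$ this gives $1=\psi_eP_e-\psi_iP_i\le(\psi_e-\psi_i)P_e$, so the slope exceeds 1. Applying this to $\Delta_s$, we see that every steady state of slope less than 1 is linearly stable. Hopf bifurcations then occur only at states that are already unstable. One might suspect that the oscillations allowed by Theorem~\ref{T4} can never be observed, but this is false.

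\begin{theorem}\label{T5}
Let $\alpha>1$ and $0<r_0<1/2$. There are a distribution $\nu_e$ with two atoms and a cortical response function with the following properties when inhibition is $\alpha$ times faster. There are exactly three steady states, and the outer two are linearly stable. There is also an exponentially attracting limit cycle, along which both $\rho_e$ and $\rho_i$ sweep the whole interval $[1/2-r_0,1/2+r_0]$.
\end{theorem}

The construction is in Appendix~\ref{A:cycle}. It uses a large fast group and a small slow group in each population. In the fast groups, strong excitation is almost cancelled by inhibition that arrives a little earlier. The remainder opposes changes of activity. This is the negative-derivative feedback that Lim and Goldman \cite{LG} proposed as a mechanism of working memory. Here it makes the fast groups act together as one sluggish bistable unit, and the slow inhibitory neurons make that unit oscillate.

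\section{Discussion}

In the original model, convergence for all parameters and the existence of an unstable unique steady state are complementary cases, separated by $\alpha=1$. With distributed rates a third case appears between them. Inhibition lags at some frequencies, but $\alpha_2\ge1$ at all of those. Periodic solutions then exist for suitable parameters, although no state of slope at most 1 is ever linearly unstable. By Theorem~\ref{T5}, this case can contain an oscillating phase that a stability analysis of the low and high states would miss.

Theorems~\ref{T1} and \ref{T2} say that the least gain for any persistent time dependence equals the least gain for a Hopf bifurcation, both understood as infima. Statements of this kind fail for general feedback systems \cite{LK}. The idea of proving convergence by comparing signed areas is that of Angeli's theory of counterclockwise systems \cite{Angeli}. What we add is the use of Loewner's theorem to carry the area through a nonlinear function of two variables without losing the optimal constant.

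Equation (\ref{hopf}) also shows that the phase lag between the two activities is strictly positive at a Hopf point. In the original model it equals $\arctan(\omega/\alpha)-\arctan\omega$. This corrects a statement in the preprint of Ref.~\cite{LLMG} that the lag vanishes there.

Our proofs use two features of the model: all neurons share one activation probability, and there are no transmission delays. We have not treated finite-size fluctuations. The examples use large connectivity, noise, and threshold, and are not fitted to data. We also do not know an exact criterion for the existence of an \emph{attracting} cycle, or the least spread $R$ for which Theorem~\ref{T5} holds.

\section{Conclusion}

For the rate equations of the cortical model with distributed response times, inhibition is fast enough to exclude oscillations at all parameters exactly when it lags behind excitation at no frequency. When there is a lag, Eq.~(\ref{kappa}) gives the exact critical gain $1/\kappa$. Speeding up the whole distribution by a common factor guarantees convergence if the response times within a population differ by a factor of at most $7+4\sqrt3$, and this constant is optimal. With a sufficiently wide spread, no common factor is large enough to exclude attracting oscillations.

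\appendix

\section{Gaussian limit}
\label{A:gauss}

We prove Lemma~\ref{L1}. Write $\Psi=F_\sigma(A\rho_e,B\rho_i)$, where $F_\sigma(X,Y)=\mathrm E\,W(k-3l)$ and $W(j)=\Pr(\xi\ge\Omega-j)$. Here $k$ and $l$ are Poisson variables with means $\sigma X$ and $\sigma Y/3$. Differentiation in $X$ replaces $W(j)$ by $\sigma[W(j+1)-W(j)]$. Differentiation in $Y$ replaces it by $(\sigma/3)[W(j-3)-W(j)]$.

We have $W(j+1)-W(j)=G(\Omega-j-1)$, with $G=0$ at negative integers, and $\sigma G_0\to1/\sqrt{2\pi}$. Hence, for $m=0,1,2$, the $m$th difference of $W$ multiplied by $\sigma^m$ equals $\Phi^{(m)}(j/\sigma-\theta)+o(1)$, uniformly in $j$. The truncation of $G$ at $\xi=0$ contributes only $O(\sigma e^{-\sigma^2/2})$. The variable $(k-3l)/\sigma$ has mean $X-Y$ and variance $(X+3Y)/\sigma$, and each $\Phi^{(m)}$ is Lipschitz. Therefore $F_\sigma\to\Phi(X-Y-\theta)$ with two derivatives, uniformly on bounded subsets of $X,Y\ge0$. $\square$

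\section{Loewner's inequality}
\label{A:loewner}

Call a function of $t$ a \emph{pulse} if it is bounded and measurable, vanishes for $t<0$, and decays exponentially. The next lemma is an integral form of Loewner's theorem \cite{Loewner}. We include a proof because we need it for pulses. The induction is Loewner's, as presented in Ref.~\cite{AT}.

\begin{lemma}\label{L2}
Let $K(t)=\int e^{-\mu t}\,m(d\mu)$ for $t\ge0$, where $m$ is a finite nonnegative measure on $[\mu_-,\mu_+]$. Let $v$ be a pulse and $y=K*v$. If $\gamma$ is continuous on $\mathbb R^2$ and nondecreasing in its first argument, then
\begin{equation}
\int\gamma(v,y)\,\dot y\,dt\ge0 .
\end{equation}
\end{lemma}

\emph{Proof.} Both $y$ and $\dot y=K(0)v+K'*v$ are pulses. If we round $\mu$ to finer and finer grids, then $y$ converges uniformly and $\dot y$ converges in $L^1$. Mollifying $\gamma$ preserves its monotonicity. We may thus assume that $\gamma$ is smooth and that $\hat K(\lambda)=\sum_{j=1}^n m_j/(\lambda+\mu_j)$ with $m_j>0$. We use induction on $n$. The case $n=0$ is trivial.

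Between consecutive poles, $\hat K$ decreases from $+\infty$ to $-\infty$. Its $n-1$ zeros $-\mu_j'$ are therefore simple and interlace with the poles,
\begin{equation}
\mu_1<\mu_1'<\mu_2<\dots<\mu_{n-1}'<\mu_n .
\label{interlace}
\end{equation}
Partial fractions give $1/\hat K=b_1\lambda+b_0-\hat K_1$. Here $b_1>0$, and $\hat K_1=\sum_{j<n}m_j'/(\lambda+\mu_j')$ with $m_j'=-1/\hat K'(-\mu_j')>0$. Thus, almost everywhere,
\begin{equation}
v=b_1\dot y+b_0y-w,\qquad w=K_1*y .
\end{equation}
Put $\Gamma(y,w)=\int_0^y\gamma(b_0s-w,s)\,ds$ and $\gamma_1=-\partial\Gamma/\partial w$. Since $\gamma$ is nondecreasing in its first argument,
\begin{equation}
\gamma(v,y)\,\dot y\ge\gamma(b_0y-w,y)\,\dot y=\frac{d}{dt}\Gamma(y,w)+\gamma_1(y,w)\,\dot w .
\end{equation}
The total derivative integrates to zero. Moreover, $\partial\gamma_1/\partial y=(\partial_1\gamma)(b_0y-w,y)\ge0$. The last term has a nonnegative integral by the induction hypothesis, applied to $K_1$, the pulse $y$, and $\gamma_1$. $\square$

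\section{Convergence to steady states}
\label{A:conv}

We prove Theorem~\ref{T1}. Let $D(t)=\av{\mu(u-x_i)^2}_i$. We first show that there is a constant $C$, depending only on $\Psi$ and the distributions, such that
\begin{equation}
\int_0^TD\,dt\le C\big(\|x(0)-r\|+|\rho_i(T)-r|\big)
\label{main}
\end{equation}
for every solution, every $T>0$, and every constant $r\in[0,1]$. Write $d=\|x(0)-r\|\le1$.

\subsection{Closing the trajectory}

We define a comparison signal $\tilde u$ and its response $\tilde x(\mu,t)$, which obeys $\partial_t\tilde x=\mu(\tilde u-\tilde x)$. We put $\tilde\rho_a=\av{\tilde x}_a$. For $t<0$ let $\tilde u=\tilde x=r$. For $0\le t\le T$ let $\tilde u=u$, so that
\begin{equation}
|\tilde x-x_a|\le d\,e^{-\mu_-t},\qquad 0\le t\le T .
\label{err}
\end{equation}
For $t>T$ use the linear feedback
\begin{equation}
\tilde u=r+\frac{\av{(\mu-\mu_-)(\tilde x-r)}_i}{\av\mu_i}.
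\end{equation}
This is a convex combination of $r$ and values of $\tilde x$, so all variables remain in $[0,1]$. Also $|\tilde u-r|\le(1-\mu_-/\av\mu_i)\|\tilde x-r\|$. Hence $\|\tilde x-r\|$ decays exponentially, at a rate of at least $\mu_-^2/\av\mu_i$, and $\tilde u-r$ is a pulse. The feedback gives $d\tilde\rho_i/dt=-\mu_-(\tilde\rho_i-r)$ for $t>T$. Consequently,
\begin{equation}
\int_T^\infty|d\tilde\rho_i|=|\tilde\rho_i(T)-r|\le|\rho_i(T)-r|+d .
\label{tail}
\end{equation}

\subsection{Two estimates of the area}

Extend $\Psi$ to all real $\rho_e$ linearly, with slope $L$. Let $X(u,\rho_i)$ be its inverse in the first argument. The slope of $\Psi$ in $\rho_e$ lies between a positive constant and $L$. Therefore $X$ is Lipschitz, and $\gamma(u,\rho_i)=X(u,\rho_i)-u/L$ is nondecreasing in $u$. Extend $\gamma$ to be independent of $\rho_i$ on each side of $[0,1]$. Lemma~\ref{L2}, with both arguments shifted by $r$, gives
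\begin{equation}
\int\gamma(\tilde u,\tilde\rho_i)\,d\tilde\rho_i\ge0 .
\label{pos}
\end{equation}
Integrals without limits extend over all times.

Along the true solution, $\gamma(u,\rho_i)=\rho_e-u/L$. Consider the error $E=\gamma(\tilde u,\tilde\rho_i)-\tilde\rho_e+\tilde u/L$. By Eq.~(\ref{err}), $|E|\le C_1d\,e^{-\mu_-t}$ on $[0,T]$, where also $|d\tilde\rho_i/dt|\le\mu_+$. For $t>T$, $E$ is bounded by a constant. Equations (\ref{tail}) and (\ref{pos}) now yield
\begin{equation}
I\equiv\int(\tilde u/L-\tilde\rho_e)\,d\tilde\rho_i\le\int E\,d\tilde\rho_i\le C_2\big(d+|\rho_i(T)-r|\big).
\label{upper}
\end{equation}

Let $U(\omega)$ be the Fourier transform of $\tilde u-r$. The transforms of $\tilde\rho_a-r$ and $\tilde u-\tilde x$ are $\hat K_a(i\omega)U$ and $i\omega U/(\mu+i\omega)$. Since $\int d\tilde\rho_i=0$, constants may be dropped from the integrand of $I$. A direct calculation gives
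\begin{equation}
\mathrm{Re}\Big[\big(1/L-\hat K_e(i\omega)\big)\,\overline{i\omega\hat K_i(i\omega)}\Big]=\omega^2Q_i\,(1/L-\chi).
\end{equation}
Parseval's identity therefore implies
\begin{equation}
I=\frac1{2\pi}\int\omega^2Q_i\,(1/L-\chi)\,|U|^2d\omega
\ge(1/L-\kappa)\int\av{\mu(\tilde u-\tilde x)^2}_i\,dt .
\label{lower}
\end{equation}
On $[0,T]$ we have $(u-x_i)^2\le2(\tilde u-\tilde x)^2+2d\,e^{-2\mu_-t}$. Since $1/L-\kappa>0$, Eqs.~(\ref{upper}) and (\ref{lower}) prove Eq.~(\ref{main}).

\subsection{Consequences}

(i) The right side of Eq.~(\ref{main}) is at most $2C$, so $D$ is integrable. It is also Lipschitz in $t$, and hence $D\to0$. By the Cauchy-Schwarz inequality, $u-\rho_i\to0$ and $\dot\rho_i\to0$. The difference $z=x_a-\rho_i$ obeys $\dot z=-\mu z+\mu(u-\rho_i)-\dot\rho_i$, so $\|x-\rho_i\|\to0$. It follows that $\Psi(\rho_i,\rho_i)-\rho_i\to0$. The limit points of $\rho_i(t)$ form an interval of steady states, which must be a single point.

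(ii) If the slope exceeds 1, then $\Delta(0)<0$ and $\Delta(+\infty)=1$, so $\Delta$ has a positive zero. If the slope is less than 1, then $\Delta_s(0)>0$ for $0\le s\le1$. By Eq.~(\ref{hopf}) and $s\psi_e\kappa<1$, there are no other zeros on the imaginary axis. Thus the state is linearly stable.

(iii) Suppose that $\rho_i(T)=\rho$. Apply Eq.~(\ref{main}) on $[t_0,T]$ with $r=\rho$, and let $t_0\to-\infty$. We get $D=0$ for $t\le T$. Then $u=\rho_i$ is constant and equal to $\rho$ there. The only solution of $\dot x_a=\mu(\rho-x_a)$ that is bounded in the past is $x_a=\rho$, so the solution is constant, a contradiction. If the solution tends to $\rho$ as $t\to+\infty$, the same argument applies with $T\to\infty$. $\square$

\section{Periodic solutions near a Hopf bifurcation}
\label{A:hopf}

We prove Theorem~\ref{T2}.

\subsection{Choice of the frequency}

The functions $\chi$ and $\alpha_2$ are analytic, and $\chi$ is not constant. We claim that $\alpha_2$ is not identically 1. The function $\av{(\lambda+\mu)^{-1}}_a$ has positive real part for $\mathrm{Re}\,\lambda\ge0$, and it equals $Q_a-i\omega S_a$ at $\lambda=i\omega$. The ratio of these functions for $a=e$ and $a=i$ is analytic in the closed right half-plane and tends to 1 at infinity. If $\alpha_2\equiv1$, the ratio is real on the imaginary axis, and the maximum principle makes it identically 1. Then $\hat K_e=\hat K_i$ and $\kappa=0$, contrary to our assumption.

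For each $\psi\in(1/\kappa,L_0)$, the equation $\chi(\omega)=1/\psi$ has a largest positive root. Different values of $\psi$ give different roots, whereas $\chi'$ and $\alpha_2-1$ have only countably many zeros. We can therefore choose $\psi=\psi_e^0$ so that this root $\omega_0$ satisfies $\chi'(\omega_0)\ne0$ and $\alpha_2(\omega_0)\ne1$. Put $\psi_i^0=\psi_e^0Q_e(\omega_0)/Q_i(\omega_0)$. By Eqs.~(\ref{hopf}) and (\ref{slope}), for these gains and integer $m$,
\begin{equation}
\Delta(im\omega_0)=0\quad\Longleftrightarrow\quad m=\pm1 .
\label{nonres}
\end{equation}
Moreover, $\Delta/\hat K_i=\psi_i+(1-\psi_e^0\hat K_e)/\hat K_i$ has imaginary part $\omega Q_i(1-\psi_e^0\chi)/|\hat K_i|^2$ at $\lambda=i\omega$. Since $\chi'(\omega_0)\ne0$, the map $(\omega,\psi_i)\mapsto\Delta(i\omega)\in\mathbb C$ has an invertible derivative at $(\omega_0,\psi_i^0)$.

\subsection{Choice of the network}

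Define $A_0$, $B_0$, and $\theta$ from the gains $\psi_e^0$ and $\psi_i^0$ by Eq.~(\ref{AB}), and keep $\theta$ fixed. Consider the map
\begin{equation}
(\rho,A,B)\mapsto\big(\Psi-\rho,\ \partial\Psi/\partial\rho_e,\ -\partial\Psi/\partial\rho_i\big)\big|_{\rho_e=\rho_i=\rho}.
\end{equation}
In the limit (\ref{gauss}) it sends $(1/2,A_0,B_0)$ to $(0,\psi_e^0,\psi_i^0)$. Because $\Phi''(0)=0$, its Jacobian matrix there is triangular. The diagonal entries are $\psi_e^0-\psi_i^0-1\ne0$, $1/\sqrt{2\pi}$, and $1/\sqrt{2\pi}$. By Lemma~\ref{L1} the map converges in $C^1$ as $\sigma\to\infty$.

Fix a large $\sigma$. The inverse function theorem gives a smooth family of cortical response functions, parametrized by $\psi_i$ near $\psi_i^0$, with a steady state $\rho$ near $1/2$ whose gains are exactly $\psi_e^0$ and $\psi_i$. The limiting function at $(A_0,B_0)$ has $L=\psi_e^0$. Hence $L<L_0$ in this family, if $\sigma$ is large and $\psi_i$ is close to $\psi_i^0$.

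\subsection{The periodic solution}

We follow the implicit-function proof of the Hopf theorem \cite{CR}. On continuous $2\pi$-periodic functions define
\begin{equation}
(K_a^\omega v)(\vartheta)=\int_0^\infty\omega^{-1}K_a(s/\omega)\,v(\vartheta-s)\,ds .
\end{equation}
This operator is compact, depends smoothly on $\omega>0$ in the operator norm, and multiplies $e^{im\vartheta}$ by $\hat K_a(im\omega)$. Let $v=\cos\vartheta+w$, where $w$ has no first harmonic, and put
\begin{equation}
\mathcal F(\varepsilon,\omega,\psi_i,w)=v-\varepsilon^{-1}\big[\Psi(\rho+\varepsilon K_e^\omega v,\ \rho+\varepsilon K_i^\omega v)-\rho\big].
\end{equation}
This map extends smoothly to $\varepsilon=0$, where it multiplies the $m$th harmonic of $v$ by $\Delta(im\omega)$. It vanishes at $(0,\omega_0,\psi_i^0,0)$.

At that point, the derivative in $w$ is the identity plus a compact operator on the space of functions without first harmonic. It is injective by Eq.~(\ref{nonres}), and hence invertible. The derivative in $(\omega,\psi_i)$ is an isomorphism onto the first harmonics, as shown above. The implicit function theorem gives a zero of $\mathcal F$ for each small $\varepsilon\ne0$. Then $u(t)=\rho+\varepsilon v(\omega t)$ and $x_a(\mu,t)=\int_0^\infty\mu e^{-\mu s}u(t-s)\,ds$ form a nonconstant periodic solution. $\square$

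\section{Phase lag and the spread of rates}
\label{A:spread}

We prove Theorem~\ref{T4}.

(i) The sign of $\alpha_1-1$ is that of $P_iQ_e-P_eQ_i$. With $w(\mu)=\mu/(\mu^2+\omega^2)$, this quantity is the integral of
\[
(\mu-\mu')\,w(\mu)\,w(\mu')\,[n_i(\mu)n_e(\mu')-n_i(\mu')n_e(\mu)]
\]
over $\mu>\mu'$. The integrand is nonnegative.

(ii) Fix $\omega$. Put $m=P_e/Q_e\in[\mu_-,\mu_+]$ and $f(\mu)=\mu(\mu-m)/(\mu^2+\omega^2)$. Then $\av f_e=0$ and $\av f_i=mQ_i(\alpha_1-1)$, while
\begin{equation}
f'(\mu)=\frac{m\mu^2+(2\mu-m)\omega^2}{(\mu^2+\omega^2)^2}.
\end{equation}
If $\mu_+\le2\mu_-$, then $f$ is increasing on the interval, so $\av f_i\ge0$ and $\alpha_1\ge1$.

If $\mu_+>2\mu_-$, choose $\omega$ so that $\mu_+\mu_-^2+(2\mu_--\mu_+)\omega^2<0$. Let $\nu_e$ have a small atom at $\mu_-$ and the rest of its mass at $\mu_+$. Then $m$ is close to $\mu_+$, and $f'(\mu_-)<0$. Obtain $\nu_i$ by moving the small atom slightly upward. Inhibition is stochastically faster, but $\av f_i<0$.

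(iii) The inequality $\alpha_1(\omega)\ge1$ is preserved under weak limits of distributions. It therefore suffices to treat $\nu_e$ with finitely many atoms $\mu_1<\dots<\mu_n$. By Eq.~(\ref{interlace}),
\begin{equation}
\phi_e(\omega)=\sum_{j\le n}\arctan\frac{\omega}{\mu_j}-\sum_{j<n}\arctan\frac{\omega}{\mu_j'},
\qquad \phi_i(\omega)=\phi_e(\omega/\alpha).
\end{equation}
Put $y=\ln(\sqrt\alpha\,\mu/\omega)$ and $s=\sinh(\tfrac12\ln\alpha)$. The subtraction formula for the tangent gives
\begin{equation}
\arctan\frac\omega\mu-\arctan\frac{\omega}{\alpha\mu}=\arctan\frac{s}{\cosh y}\equiv F(y).
\end{equation}
The function $F$ is positive, increases for $y<0$, and decreases for $y>0$. By interlacing,
\begin{equation}
\phi_e-\phi_i=F(y_n)-\sum_{j<n}[F(y_j')-F(y_j)]\ge F(y_n)-\int_{y_1}^{y_n}\max(F',0)\,dy .
\label{alt}
\end{equation}
The right side is positive unless $y_1<0<y_n$. In that case it equals $F(y_1)+F(y_n)-F(0)$. This angle lies in $(-\pi/2,\pi/2)$ and has the sign of
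\begin{equation}
\mathrm{Im}\big[(\cosh y_1+is)(\cosh y_n+is)(1-is)\big]
=s\big[1+s^2-(\cosh y_1-1)(\cosh y_n-1)\big].
\end{equation}
Now $\sqrt{1+s^2}=\cosh(\tfrac12\ln\alpha)$, and
\begin{equation}
\sqrt{(\cosh y_1-1)(\cosh y_n-1)}=\cosh\frac{y_n-y_1}2-\cosh\frac{y_n+y_1}2\le\cosh(\tfrac12\ln R)-1 .
\label{cosh}
\end{equation}
A lag therefore requires $\cosh(\tfrac12\ln R)>1+\cosh(\tfrac12\ln\alpha)$, which is Eq.~(\ref{spread}).

For the distribution with two atoms given in the theorem, $\hat K_e$ vanishes at $-\sqrt R$. At $\omega=\sqrt{\alpha R}$ we have $y_1'=0$ and $y_2=-y_1=\tfrac12\ln R$. Equations (\ref{alt}) and (\ref{cosh}) are then equalities, so Eq.~(\ref{spread}) is also sufficient. $\square$

\section{Construction of the attracting limit cycle}
\label{A:cycle}

We prove Theorem~\ref{T5}. We first find a cycle in a system of three equations and then obtain that system as a limit of Eqs.~(\ref{rate}). We use the standard fact that an exponentially attracting cycle persists, and moves only slightly, under $C^1$-small changes of a finite-dimensional vector field.

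\subsection{A reduced system}

Let $g(z)=\Phi^{-1}(1/2+z)$ for $|z|<1/2$. This function is odd, and $g'$ increases strictly with $|z|$. Fix $r_*\in(r_0,1/2)$. An overline denotes the average over an angle $\vartheta$. The number
\begin{equation}
N=\overline{g'(r_*\cos\vartheta)\cos2\vartheta}
\end{equation}
is positive, because the first factor is a strictly increasing function of the second and the second has mean zero. Put
\begin{equation}
\tau_0=\frac{N}{2(1+\alpha)},\qquad
k_0=\tau_0(1+\alpha)+2\,\overline{g'(r_*\cos\vartheta)\sin^2\vartheta},\qquad
h(z)=\frac{k_0z-g(z)}{\tau_0}.
\label{consts}
\end{equation}
Note that $k_0>g'(0)$. For $\beta>0$ consider
\begin{equation}
\dot z=h(z)+\beta(s_e-s_i),\qquad \dot s_e=z-s_e,\qquad \dot s_i=\alpha(z-s_i).
\label{reduced}
\end{equation}
We show that for large $\beta$ this system has an exponentially attracting cycle on which $z$ is close to $r_*\cos\vartheta$.

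Let $\omega^2=\alpha+(\alpha-1)\beta$ and $\epsilon=1/\omega$. The invertible linear change of variables
\begin{equation}
X=\epsilon^2(\alpha z+\alpha\beta s_e-\beta s_i),\qquad Y=z-X,\qquad Z=\epsilon\beta(s_i-s_e)
\end{equation}
turns Eqs.~(\ref{reduced}) into
\begin{equation}
\dot X=\alpha\epsilon^2h,\qquad
\dot Y=-\omega Z+(1-\alpha\epsilon^2)h,\qquad
\dot Z=\omega Y-(1+\alpha)Z,
\end{equation}
where $h=h(X+Y)$. Write $Y=r\cos\vartheta$ and $Z=r\sin\vartheta$. Near $X=0$, $r=r_*$ we have $\dot\vartheta=\omega[1+O(\epsilon)]$. Using $\vartheta$ as time, we obtain the return map
\begin{equation}
(X,r)\mapsto\big(X+2\pi\alpha\epsilon^3H_1,\ r+2\pi\epsilon H_2\big).
\end{equation}
The functions $H_1$ and $H_2$ are smooth in $(X,r,\epsilon)$, including at $\epsilon=0$, where
\begin{equation}
H_1=\overline{h(X+r\cos\vartheta)},\qquad
H_2=\overline{h(X+r\cos\vartheta)\cos\vartheta}-\tfrac12(1+\alpha)r .
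\end{equation}

At $X=0$ and $r=r_*$, the choice (\ref{consts}) gives $\overline{h'\sin^2\vartheta}=(1+\alpha)/2$ and $\overline{h'\cos2\vartheta}=-2(1+\alpha)$. Integration by parts gives $\overline{h\cos\vartheta}=r_*\overline{h'\sin^2\vartheta}$, so $H_2=0$. Since $h$ is odd, $H_1$, $\partial H_1/\partial r$, and $\partial H_2/\partial X$ vanish too. The remaining derivatives are
\begin{equation}
\frac{\partial H_1}{\partial X}=\overline{h'}=-(1+\alpha),\qquad
\frac{\partial H_2}{\partial r}=\overline{h'\cos^2\vartheta}-\tfrac12(1+\alpha)=-2(1+\alpha).
\end{equation}
By the implicit function theorem, $H_1=H_2=0$ has a solution near $(0,r_*)$ for small $\epsilon$. This is a fixed point of the return map. The Jacobian matrix there, minus the identity, has trace $-4\pi(1+\alpha)\epsilon+O(\epsilon^2)$ and determinant $8\pi^2\alpha(1+\alpha)^2\epsilon^4+O(\epsilon^5)$. Its two eigenvalues are therefore real, negative, and small, and both multipliers lie in $(0,1)$.

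We now fix $\beta$ so large that this cycle exists and that the range of $z$ on it contains $[-r_0,r_0]$ in its interior.

\subsection{Realization by the network}

Let $\nu_e$ have mass $p$ at the rate 1 and mass $1-p$ at the rate $1/\delta$, where $\delta$ is small. The inhibitory rates are $\alpha$ and $\alpha/\delta$, with the same masses. First take $\Psi$ to be the limiting function (\ref{gauss}), with $\theta=(A-B)/2$ and
\begin{equation}
B'=\frac{\alpha\tau_0/\delta+k_0}{\alpha-1},\qquad
B=B'+\tau_0\beta,\qquad p=\frac{\tau_0\beta}{B},\qquad A=\frac{B'+k_0}{1-p}.
\end{equation}
Measure all activities from $1/2$, and let $v=u-1/2$. Call the activities of the slow groups $s_e$ and $s_i$. Write the activities of the fast excitatory and inhibitory groups as $z+\delta y/\alpha$ and $z+\delta y$, which defines $z$ and $y$ because $\alpha\ne1$. Equations (\ref{rate}) become exactly
\begin{gather}
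\dot z=y,\qquad \dot s_e=v-s_e,\qquad \dot s_i=\alpha(v-s_i),\qquad
\delta^2\dot y=\alpha(v-z)-(1+\alpha)\delta y,\nonumber\\
g(v)=k_0z-\tau_0y+\tau_0\beta\big[(1+k_0/B')s_e-s_i\big].
\label{full}
\end{gather}
The ratio $k_0/B'$ is a smooth function of $\delta$ that vanishes at $\delta=0$.

The only fast variable is $y$. At $\delta=0$ its equilibria are given by $v=z$, that is, by $y=h(z)+\beta(s_e-s_i)$. They are exponentially stable, because $\partial v/\partial y<0$. The flow on this manifold of equilibria is Eqs.~(\ref{reduced}). Fenichel's theorem \cite{Fenichel} states that a compact piece of a manifold of exponentially stable fast equilibria persists, for a small time-scale ratio, as an exponentially attracting, locally invariant manifold, and that the slow vector field on it is $C^1$-close to the reduced one. We apply it with the time-scale ratio $\delta^2$, treating $\delta$ on the right sides as an additional constant slow variable. For small $\delta$, Eqs.~(\ref{full}) thus have an exponentially attracting cycle close to the one found above. Since $p=O(\delta)$, both $\rho_e$ and $\rho_i$ equal $1/2+z+O(\delta)$ on it.

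The steady states solve $g(v)=(A-B)v$, where $A-B=k_0/(1-p)>g'(0)$. There are exactly three. The outer two have slope less than 1, and the middle one has slope greater than 1.

Finally, fix $\delta$ and replace the Gaussian function by the cortical response function of Lemma~\ref{L1} with large $\sigma$. This is a $C^1$-small change of a vector field in four dimensions. It preserves the attracting cycle, the number of steady states, and the inequalities for their slopes. The outer states are linearly stable by the argument preceding Theorem~\ref{T5}. $\square$

\end{document}
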